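# The Range of Correlation of Spline Copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The B-spline copulas of Dou, Kuriki, Lin and Richards have a parameter matrix with nonnegative entries. This condition is sufficient for a copula but not necessary, and we study the maximum correlation when it is dropped. For $n$ B-splines of degree $d$ with equally spaced knots, the maximum is $1-\Theta(n^{-2})$ uniformly in $d$. If $d\to\infty$ and $d/n\to\alpha$, it equals $1-(K(\alpha)+o(1))/n^2$, where $K$ is an explicit, non-monotone function with $K(0)=6$ and $K(1)=\pi^2$. For fixed $d$, negative entries improve the leading constant if and only if $d\ge3$. The proof determines which frequencies a spline space of high degree resolves at each point of the interval.

**Keywords:** Bernstein copula · Bohman's inequality · Exponential spline · Spearman's rho · Weighted potential theory

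## 1 Introduction: A review of the B-spline copulas

Dou et al. [6] generalized the Bernstein copulas, which underlie Baker's distributions [2], by using B-splines in place of Bernstein polynomials. We recall their construction for equally spaced knots.

Fix $d\ge0$ and $m\ge1$, and put $n=m+d$. Let $S=S_{d,m}$ be the $n$-dimensional space of splines on $[0,1]$ of degree at most $d$ with simple knots $1/m,\dots,(m-1)/m$. Let $N_1,\dots,N_n$ be its B-spline basis, $q_k=\int_0^1N_k$ and $\phi_k=N_k/q_k$. A B-spline copula has density

$$c(u,v;R)=\sum_{k,\ell=1}^n r_{k\ell}\phi_k(u)\phi_\ell(v),\qquad \sum_\ell r_{k\ell}=q_k,\quad\sum_k r_{k\ell}=q_\ell,\tag{1.1}$$

where all $r_{k\ell}\ge0$. By [6], the correlation is largest for $R=\operatorname{diag}(q_k)$. It then equals

$$1-\frac{d+1}{m^2}+\frac{d(d+3)(2d+3)}{5(d+2)m^3}\quad(m\ge d),\qquad\quad 1-\frac2{n+1}\quad(m=1).\tag{1.2}$$

Each additional derivative of the density thus raises the coefficient of $n^{-2}$ by one, and for polynomials the order deteriorates to $n^{-1}$.

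However, (1.1) is a copula density as soon as the *function* $c$ is nonnegative, and for $d\ge2$ a nonnegative spline can have negative coefficients. We therefore ask how much of the loss in (1.2) is caused by smoothness, and how much by the sign condition. It turns out that smoothness costs only a bounded factor, which we compute for every growth rate of the degree.

Signed expansions have been studied in other settings. Nelsen et al. [10] described the copulas with cubic sections. Amblard et al. [1] considered densities that are bilinear forms in an orthonormal system, and computed the correlation for particular matrices. Blier-Wong [3] gives sharp bounds for Sarmanov copulas, which have a single nonconstant term. For polynomials, the order $n^{-2}$ is familiar from Korovkin's theory of positive operators [8]. As far as we know, the sharp constants below have not been found before.

Our proofs use Bohman's inequality [5], Schoenberg's exponential splines [13], a dimension count in the manner of Landau [9], and the Bernstein–Walsh method of weighted potential theory [11]. Spline error bounds that are explicit in $d$ and $m$ appear in [12]. Their constants do not depend on the position in the interval, and that dependence is essential here.

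Section 2 states the results. Sections 3 and 4 treat fixed and growing degree, respectively. Section 5 proves the approximation theorem used in Section 4.

## 2 Spline copulas with signed parameters

By a *spline copula* we mean a copula whose density belongs to $S\otimes S$. Equivalently, its density is a nonnegative function (1.1) with real $r_{k\ell}$. These densities form a compact convex set. Let $\rho_{d,m}$ be the maximum over this set of

$$\operatorname{corr}(U,V)=1-6E(U-V)^2 .$$

**Theorem 1.** *For each $d\ge0$, the limit $\kappa_d=\lim_{m\to\infty}m^2(1-\rho_{d,m})$ exists and is positive, and $1-\rho_{d,m}\le\kappa_d/m^2$ for all $m$. Moreover:*

*(i) $\kappa_d=d+1$ for $d\le2$;*

*(ii) $\kappa_d<d+1$ for $d\ge3$;*

*(iii) $\kappa_d\to6$ as $d\to\infty$.*

For growing degree we need a family of densities on $[0,1]$. Put $\lambda_0\equiv1$. For $0<\alpha\le1$, put $\beta=1-\alpha$ and $\gamma=2\alpha/\pi$, and let $T$ be a standard Cauchy variable. Define $w_0>0$ by

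$$\gamma\,E[W^{-1}]=1,\qquad W=(w_0^2+\beta^2T^2)^{1/2}.\tag{2.1}$$

The solution exists and is unique, since the left side decreases continuously from $\infty$ to $0$ as $w_0$ increases. For $w\ge w_0$, set

$$h(w)=E\left[\frac\gamma W\cdot\frac{w\sqrt{w^2-w_0^2}}{w^2+\beta^2T^2}\right].\tag{2.2}$$

The second factor increases strictly from $0$ to $1$, so $h$ is an increasing homeomorphism of $[w_0,\infty)$ onto $[0,1)$. Define

$$\lambda_\alpha(u)=\beta+h^{-1}(|2u-1|),\qquad0<u<1,$$

and put $\lambda_\alpha=\infty$ outside $(0,1)$.

**Lemma 1.** *The function $\lambda_\alpha$ is a probability density on $(0,1)$.*

*Proof.* Let $\alpha>0$ and $\eta=\sqrt{w^2-w_0^2}$. By (2.1), $h$ is the derivative in $w$ of $\eta-\gamma E\arctan(\eta/W)$. Hence

$$\int_0^1h^{-1}(x)\,dx=w_0+\int_{w_0}^\infty(1-h(w))\,dw=\frac{\gamma\pi}2=\alpha.\qquad\square$$

**Theorem 2.** *Suppose that $d\to\infty$ and $d/n\to\alpha\in[0,1]$. Then*

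$$n^2(1-\rho_{d,m})\longrightarrow K(\alpha):=6\int_0^1\frac{du}{\lambda_\alpha(u)^2}.$$

*Further, let $(U_n,V_n)$ follow spline copulas with $n^2(1-\operatorname{corr}(U_n,V_n))\to K(\alpha)$. Then $U_n$ and $n\lambda_\alpha(U_n)(V_n-U_n)$ converge jointly in law to independent variables, the second of which has density*

$$\frac{4\cos^2(\pi z/2)}{\pi^2(1-z^2)^2},\qquad z\in\mathbb R.\tag{2.3}$$

**Corollary 1.** *There are absolute constants $C_1,C_2>0$ such that $C_1\le n^2(1-\rho_{d,m})\le C_2$ for all $d$ and $m$.*

*Proof.* Each $\rho_{d,m}$ is less than $1$, and every sequence with $n\to\infty$ has a subsequence covered by Theorem 1 or Theorem 2. $\square$

**Example 1.** Clearly $K(0)=6$. For $\alpha=1$ we get $w_0=2/\pi$ and $\lambda_1(u)=1/(\pi\sqrt{u(1-u)})$, so $K(1)=\pi^2$. In the Bernstein case, negative entries therefore raise the maximum correlation from $1-2/(n+1)$ to $1-(\pi^2+o(1))/n^2$.

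**Example 2.** The expectations above are elementary, because

$$\int_0^\infty\frac{dt}{(t^2+p^2)\sqrt{t^2+w_0^2}}=\frac{\arccos(p/w_0)}{p\sqrt{w_0^2-p^2}},$$

with analytic continuation to $p\ge w_0$. Write $\beta=w_0\cos\vartheta$, where $\vartheta$ lies in $[0,\pi/2]$ or is purely imaginary. Then (2.1) becomes $\vartheta\cot\vartheta=\pi^2\beta/(4\alpha)$, and

$$h(w)=\frac{w\sqrt{w^2-w_0^2}-4\pi^{-2}\alpha\beta\operatorname{arccosh}(w/w_0)}{w^2-\beta^2},\qquad K(\alpha)=12\int_{w_0}^\infty\frac{h(w)\,dw}{(w+\beta)^3}.$$

For $\alpha=\pi^2/(\pi^2+4)$ we have $w_0=\beta$. The substitutions $w=\beta\cosh s$ and $t=\tanh(s/2)$ give

$$K(\alpha)=\frac3{\beta^2}\int_0^1\Bigl(1-t^4-\frac{(1-t^2)^3\operatorname{artanh}t}{t}\Bigr)dt=(\pi^2+4)^2\Bigl(\frac7{24}-\frac{3\pi^2}{128}\Bigr)\approx11.61 .$$

This exceeds $\pi^2$. So $K$ is not monotone, and equally spaced splines can have a smaller maximum correlation than polynomials of the same dimension.

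**Table 1.** The constant $K(\alpha)$, rounded

| $\alpha$ | 0 | 0.1 | 0.25 | 0.5 | 0.6 | 0.75 | 0.9 | 1 |
|---|---|---|---|---|---|---|---|---|
| $K(\alpha)$ | 6 | 6.95 | 8.70 | 11.43 | 11.78 | 11.45 | 10.57 | 9.87 |

Both theorems rely on the following result of Bohman [5]; see also [7].

**Lemma 2.** *Suppose that $\varphi(\xi)=Ee^{i\pi\xi Z}$ vanishes for $|\xi|\ge1$. Then $EZ^2\ge1$, with equality exactly when $Z$ has density (2.3). Values arbitrarily close to $1$ occur for symmetric $Z$ with $\varphi\in C^\infty$.*

*Proof.* By the Boas–Kac theorem [4], these $\varphi$ are exactly the functions $\int f(t+\xi)\overline{f(t)}\,dt$ with $\|f\|_2=1$ and $f$ supported in $[-\frac12,\frac12]$. We have $\pi^2EZ^2=\int_{\mathbb R}|f'|^2$, read as $\infty$ if $f\notin H^1(\mathbb R)$. Wirtinger's inequality gives the bound, with equality only for multiples of $\cos\pi t$. For the last assertion, approximate this cosine in $H^1$ by smooth, real, even functions supported in $(-\frac12,\frac12)$. $\square$

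## 3 The maximum correlation: Fixed degree

Let $M$ be the cardinal B-spline of degree $d$, that is, the density of a sum of $d+1$ independent uniform variables on $[0,1]$. For an even real sequence $a$ with $\sum(1+j^2)|a_j|<\infty$, put

$$c_a(x,y)=\sum_{k,\ell\in\mathbb Z}a_{k-\ell}M(x-k)M(y-\ell).$$

This function is invariant under the maps sending $(x,y)$ to $(y,x)$, $(-x,-y)$ and $(x+1,y+1)$. Also $\int c_a(x,y)\,dy=\sum a_j$, and

$$D(a):=\int_0^1\!\!\int_{\mathbb R}(x-y)^2c_a(x,y)\,dy\,dx=\sum_ja_j\Bigl(j^2+\frac{d+1}6\Bigr).$$

Call $a$ *admissible* if $\sum a_j=1$ and $c_a\ge0$.

**Lemma 3.** *The infimum $D_d$ of $D(a)$ over admissible sequences is attained. Moreover $m^2(1-\rho_{d,m})\le6D_d$ for all $m$, and $m^2(1-\rho_{d,m})\to6D_d$.*

*Proof.* Let $a$ be admissible. On $[0,m]^2$ the uniformly convergent series

$$\tilde c(x,y)=\sum_{\ell\in\mathbb Z}\bigl[c_a(x,2m\ell+y)+c_a(x,2m\ell-y)\bigr]$$

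is a symmetric, nonnegative tensor product spline with $\int_0^m\tilde c\,dy=1$. So $m\tilde c(mu,mv)$ is a spline copula density. It arises from $c_a$ by the folding map $y\mapsto\operatorname{dist}(y,2m\mathbb Z)$, which is 1-Lipschitz and fixes $[0,m]$. Hence $m^2E(U-V)^2\le D(a)$, which proves the inequality.

Conversely, let $c$ be a maximizing density, which we may take to be symmetric. Put $c_m(x,y)=m^{-1}c(x/m,y/m)$ on $[0,m]^2$ and $c_m=0$ elsewhere. On the square, write

$$c_m(x,y)=\sum_{k,\ell=-d}^{m-1}a_{k\ell}M(x-k)M(y-\ell).$$

B-splines are linearly independent on each cell. So a coefficient of a nonnegative spline is bounded in modulus by $C_d$ times the mass of any unit cell on which its basis function is nonzero. In particular, $|a_{k\ell}|\le C_d$.

Set $a^{(m)}_j=m^{-1}\sum_{k-\ell=j}a_{k\ell}$ and $\bar c_m(x,y)=m^{-1}\sum_{i\in\mathbb Z}c_m(x+i,y+i)$. Only boundedly many points $(x+i,y+i)$ lie in $[-d,m+d]^2\setminus[0,m]^2$, so $\bar c_m=c_{a^{(m)}}+O(1/m)$ uniformly.

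Choose a subsequence that realizes $\liminf m^2(1-\rho_{d,m})$ and along which $a_j^{(m)}\to a_j$ for every $j$. Then $\bar c_m\to c_a$ locally uniformly, so $c_a\ge0$. On $[0,1]\times\mathbb R$, the function $\bar c_m$ is a probability density with

$$\iint(x-y)^2\bar c_m=m^2(1-\rho_{d,m})/6\le D_d .$$

By tightness, $c_a$ has mass one on this strip. By Fatou's lemma, $6\iint(x-y)^2c_a\le\liminf m^2(1-\rho_{d,m})$. The coefficient bound now gives $\sum(1+j^2)|a_j|<\infty$. Thus $a$ is admissible, and the remaining assertions follow. $\square$

We shall also use the exponential splines. Let $\widehat M(\theta)=((1-e^{-i\theta})/(i\theta))^{d+1}$. For $d\ge1$ and real $\theta$ with $\widehat M(\theta)\ne0$, Poisson summation gives

$$\mathcal E_\theta(x):=\frac{\sum_\ell e^{i\ell\theta}M(x-\ell)}{\widehat M(\theta)}=e^{i\theta x}\Bigl[1+\sum_{k\ne0}\Bigl(\frac\theta{\theta+2\pi k}\Bigr)^{d+1}e^{2\pi ikx}\Bigr].\tag{3.1}$$

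If $|\theta|\le\pi\omega$ with $0<\omega<1$ fixed, then $|\theta/(\theta+2\pi k)|\le\omega/|k|$. The last sum and its first four $\theta$-derivatives are then $O(d^4\omega^d)$ as $d\to\infty$, uniformly in $x$ and $\theta$.

*Proof of Theorem 1.* The first sentence follows from Lemma 3, with $\kappa_d=6D_d>0$. The unit mass at $0$ is admissible, so $\kappa_d\le d+1$. The inequality is strict exactly when some admissible $a$ has $\sum j^2a_j<0$.

(i) For $d\le1$, the $a_j$ are values of $c_a$ and hence nonnegative. For $d=2$, put $p_j=c_a(j,0)=(a_{j-1}+2a_j+a_{j+1})/4\ge0$. Then

$$\sum_jj^2a_j+\tfrac12=\sum_jj^2p_j\ge\sum_{j\text{ odd}}p_j=\tfrac12 .$$

(ii) For $s,t\in[0,1]$, put $p_i=p_i(s,t)=\sum_kM(s+k)M(t+i-k)$. Since $M$ is symmetric, every value of $c_a$ has the form $\sum_ja_jp_{i-j}(s,t)$, and $p_{2d-i}(s,t)=p_i(1-s,1-t)$. Also $p_i=0$ unless $0\le i\le2d$. We claim that for some $L>4$,

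$$p_{i+2}-5p_{i+1}+Lp_i\ge0\quad\text{for all }i,s,t.\tag{3.2}$$

For $0\le s\le1$ we have $d!M(s)=s^d$ and $d!M(s+1)=(1+s)^d-(d+1)s^d$. Thus $M(s+1)\ge(2^d-d-1)M(s)\ge4M(s)$. It follows that $p_1\ge8p_0$ and $p_{2d-1}\ge8p_{2d}$, which settles $i\le-1$ and $i\ge2d-1$.

For the other $i$, compactness reduces the claim to showing that $p_{i+2}>5p_{i+1}$ wherever $p_i=0$.

- For $2\le i\le2d-2$, the function $p_i$ has no zeros.
- If $p_1=0$, then $s=t=0$, and $p_3=2M(1)M(2)\ge8M(1)^2=8p_2>0$.
- If $p_0=0$, we may assume $s=0$. Then $p_2=M(1)M(t+1)+M(2)M(t)$ is positive and at least $8M(1)M(t)=8p_1$.

This proves (3.2). Adding its mirror image shows that $(a_{-2},\dots,a_2)=(1,-5,2L,-5,1)/(2L-8)$ is admissible. It has $\sum j^2a_j<0$.

(iii) Take a symmetric $Z$ with smooth $\varphi$ from Lemma 2, and fix $0<\omega<1$. Define

$$a_j=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi\Bigl(\frac\theta{\pi\omega}\Bigr)|\widehat M(\theta)|^{-2}e^{ij\theta}\,d\theta .$$

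This sequence is even and rapidly decreasing, with sum $1$. Since $|\widehat M(\theta)|^2=1-(d+1)\theta^2/12+O(\theta^4)$, we have $D(a)=EZ^2/\omega^2$. Also

$$c_a(x,y)=\frac1{2\pi}\int\varphi\Bigl(\frac\theta{\pi\omega}\Bigr)\mathcal E_\theta(x)\overline{\mathcal E_\theta(y)}\,d\theta .$$

The leading terms in (3.1) contribute the density of $Z/\omega$ at $x-y$, which is nonnegative. Four integrations by parts in the remainder give

$$c_a(x,y)\ge-\delta_d(1+|x-y|)^{-4},\qquad\delta_d=O(d^4\omega^d).$$

Put $a'_j=\delta_d(d+2)^4(1+|j|)^{-4}$. The terms contributing to $c_{a'}(x,y)$ have $|k-\ell|\le|x-y|+d+1$, so $c_{a'}(x,y)\ge\delta_d(1+|x-y|)^{-4}$. Therefore $(a+a')/(1+\sum a'_j)$ is admissible, and $D(a')\to0$. Letting $\omega\to1$ and $EZ^2\to1$, we obtain

$$\limsup_{d\to\infty}\kappa_d\le6.\tag{3.3}$$

For the reverse inequality, use $\kappa_d\ge m^2(1-\rho_{d,m})$ with $m=d^2$, together with the lower bound in Theorem 2. The proof of that lower bound does not use Theorem 1. $\square$

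**Remark 1.** We have not determined the individual values of $\kappa_d$ for $d\ge3$.

## 4 The maximum correlation: Growing degree

Write $e_\xi(u)=e^{i\pi n\xi u}$. The next theorem says that, near the point $u$, splines reproduce $e_\xi$ whenever $|\xi|<\lambda_\alpha(u)$. Complex coefficients are allowed in the approximating spline. The proof is given in Section 5.

**Theorem 3.** *Let $n\to\infty$ and $d/n\to\alpha\in(0,1]$. Let $I\subset[0,1]$ be a closed interval and $0<\omega<\min_I\lambda_\alpha$. Then*

$$\inf_{s\in S}\ \max_{[0,1]}|Ae_\xi-s|=O(n^{-4}),$$

*uniformly for $|\xi|\le\omega$ and for all $A$ in a bounded subset of $C^{10}(\mathbb R)$ that vanish on $[0,1]\setminus I$.*

*Proof of Theorem 2.* Write $\lambda=\lambda_\alpha$, and let $\|\cdot\|$ be the norm of $L^2[0,1]$. For $0<\varepsilon<1$, choose finitely many nonnegative, even, 2-periodic $C^\infty$ functions $\chi_j$ with $\sum\chi_j^2=1$, such that each $I_j=[0,1]\cap\operatorname{supp}\chi_j$ is an interval of length in $(0,\varepsilon]$. Put $\omega_j=(1-\varepsilon)\min_{I_j}\lambda$. By Lemma 1 and dominated convergence,

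$$\sum_j\omega_j\|\chi_j\|^2\to1,\qquad\sum_j\omega_j^{-2}\|\chi_j\|^2\to\int_0^1\lambda^{-2}\qquad(\varepsilon\to0).\tag{4.1}$$

*Step 1: The frequencies below $\lambda$ exhaust $S$.* Let $s_1,\dots,s_n$ be a real orthonormal basis of $S$, let $P$ be the orthogonal projection onto its complex span, and put $H_j(\xi)=\|P(\chi_je_\xi)\|^2$. By Plancherel's theorem,

$$\int_{\mathbb R}H_j=\frac2n\sum_{k=1}^n\|\chi_js_k\|^2,\qquad\text{so}\qquad\sum_j\int_{\mathbb R}H_j=2.\tag{4.2}$$

For $|\xi|\le\omega_j$ we have $H_j(\xi)\to\|\chi_j\|^2$. When $\alpha>0$, this follows from Theorem 3. When $\alpha=0$, approximate $\chi_j$ by a cosine polynomial. Its product with $e_\xi$ is a fixed finite combination of functions $e^{i\theta mu}$ with $\theta\to\pi\xi\in(-\pi,\pi)$. By (3.1), each of these is within $o(1)$ of the spline $\mathcal E_\theta(mu)$. In both cases, bounded convergence gives

$$\lim_{n\to\infty}\sum_j\int_{|\xi|>\omega_j}H_j=\Delta(\varepsilon):=2-2\sum_j\omega_j\|\chi_j\|^2,\tag{4.3}$$

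and $\Delta(\varepsilon)\to0$ by (4.1).

*Step 2: The lower bound.* Let $(U_n,V_n)$ follow spline copulas, and put $Z_n=n(V_n-U_n)$. It suffices to consider subsequences on which $EZ_n^2$ has a finite limit and $(U_n,Z_n)$ converges in law to some $(U,Z)$. Put $\varphi_u(\xi)=E[e^{i\pi\xi Z}\mid U=u]$.

The density of $(U_n,V_n)$ lies in $S\otimes S$ and has uniform marginals. So for every $f\in L^2[0,1]$,

$$\bigl|E[f(V_n)\overline{f(U_n)}]\bigr|=\bigl|E[Pf(V_n)\overline{Pf(U_n)}]\bigr|\le\|Pf\|^2 .$$

For $f=\chi_je_\xi$, the first expectation tends to $\int_0^1\chi_j(u)^2\varphi_u(\xi)\,du$. Fatou's lemma and (4.3) give

$$\sum_j\int_{|\xi|>\omega_j}\Bigl|\int_0^1\chi_j(u)^2\varphi_u(\xi)\,du\Bigr|\,d\xi\le\Delta(\varepsilon).\tag{4.4}$$

Let $\psi$ be continuous with compact support in $\{u\in(0,1):\lambda(u)<L\}$, and choose $u_j\in I_j$. Then $\sum_j\psi(u_j)\chi_j^2\to\psi$ uniformly as $\varepsilon\to0$, and $\psi(u_j)\ne0$ implies $\omega_j<L$. By (4.4) and continuity in $\xi$, it follows that $\int\psi(u)\varphi_u(\xi)\,du=0$ for all $|\xi|>L$.

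Taking $L$ and $\xi$ rational, and using the continuity of $\varphi_u$, we conclude that for almost every $u$,

$$\varphi_u(\xi)=0\quad\text{whenever }|\xi|\ge\lambda(u).$$

Lemma 2, applied conditionally to $\lambda(U)Z$, now yields

$$\lim EZ_n^2\ge EZ^2\ge\int_0^1\lambda^{-2}.$$

Hence $\liminf n^2(1-\rho_{d,m})\ge K(\alpha)$. If $6EZ_n^2\to K(\alpha)$, then equality holds in Lemma 2 for almost every $u$. So in every subsequential limit, $\lambda(U)Z$ has conditional density (2.3) given $U$. This proves the assertion about the limit law.

*Step 3: The upper bound.* For $\alpha=0$, use Lemma 3, (3.3) and $m/n\to1$. Now let $\alpha>0$ and fix $\varepsilon$. Take a symmetric $Z$ from Lemma 2 with smooth $\varphi$ and $EZ^2\le1+\varepsilon$. The kernel

$$L_j(u,v)=1+2\sum_{1\le k<n\omega_j}\varphi\Bigl(\frac k{n\omega_j}\Bigr)\cos k\pi u\,\cos k\pi v$$

is the density in $v$ of $\operatorname{dist}(u+Z/(n\omega_j),2\mathbb Z)$, as one sees by comparing cosine coefficients. In particular, it is nonnegative.

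The kernel $B_0(u,v)=\sum_j\chi_j(u)\chi_j(v)L_j(u,v)$ has marginal

$$\sum_j\chi_j(u)\,E\chi_j\Bigl(u+\frac Z{n\omega_j}\Bigr)=:1+\delta_n(u).$$

Since $EZ=0$, Taylor's formula shows that $\delta_n$ and each of its derivatives are $O(n^{-2})$. To reduce this defect, put

$$A_j=(1-\delta_n/2)\chi_j,\qquad B(u,v)=\sum_jA_j(u)A_j(v)L_j(u,v).$$

For large $n$, $B$ is nonnegative. Because $\int B_0(u,v)\delta_n(v)\,dv=\delta_n(u)+O(n^{-3})$, its marginals are $1+O(n^{-3})$. Folding does not increase distances, so

$$\limsup_{n\to\infty}n^2\iint(u-v)^2B\le(1+\varepsilon)\sum_j\omega_j^{-2}\|\chi_j\|^2.\tag{4.5}$$

The kernel $B$ is a combination, with bounded coefficients, of $O(n)$ products $f(u)f(v)$, where $f(u)=A_j(u)\cos k\pi u$ and $0\le k<n\omega_j$. By Theorem 3, we may replace each $f$ by a real spline with error $O(n^{-4})$. We obtain a symmetric $\tilde B\in S\otimes S$ with $\tilde B=B+O(n^{-3})$. Its marginal $t$ belongs to $S$ and equals $1+O(n^{-3})$. Hence

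$$\hat B(u,v)=\tilde B(u,v)-t(u)-t(v)+\int_0^1t+1$$

belongs to $S\otimes S$, has uniform marginals, and satisfies $|\hat B-B|\le Cn^{-3}$.

Consequently $(\hat B+Cn^{-3})/(1+Cn^{-3})$ is a spline copula density, and it also satisfies (4.5). Letting $\varepsilon\to0$ and using (4.1) gives $\limsup n^2(1-\rho_{d,m})\le K(\alpha)$. $\square$

## 5 Frequencies resolved by splines of high degree

In this section we prove Theorem 3 by estimating the Fourier transforms of the measures that annihilate $S$. Throughout, $\alpha>0$, and $\beta,\gamma,w_0,W,h$ are as in Section 2. Poisson's formula for the half-plane gives

$$\tfrac12E\log(w^2+b^2T^2)=\log(|w|+b),\qquad w\in\mathbb R,\ b\ge0.\tag{5.1}$$

Let $\Omega=\mathbb C\setminus\{w\in\mathbb R:|w|\ge w_0\}$, and let $\zeta=\sqrt{w_0^2-w^2}$ be the principal branch on $\Omega$. From $2(\operatorname{Re}\zeta)^2=|\zeta^2|+\operatorname{Re}\zeta^2$ we get $\operatorname{Re}\zeta\ge|\operatorname{Im}w|$. Define

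$$g(w)=\operatorname{Re}\zeta-\gamma E\log|\zeta+W|,\qquad\Psi(z)=\gamma\log|z|+\max\{g(z-\beta),g(z+\beta)\}.$$

The function $g$ is harmonic in $\Omega$ and extends continuously to $\mathbb C$. Both functions are even and invariant under conjugation.

**Lemma 4.** *Let $\xi$ be real.*

*(i) If $|\xi|<\beta+w_0$, then $\Psi(\xi)<0$.*

*(ii) If $|\xi|\ge\beta+w_0$ and $\ell>h(|\xi|-\beta)$, then $\Psi(z)\le\ell|\operatorname{Im}z|$ in a complex neighborhood of $\xi$.*

*Proof.* For real $w$ with $|w|\ge w_0$, $\zeta$ is imaginary and $|\zeta+W|^2=w^2+\beta^2T^2$. So $g(w)=-\gamma\log(|w|+\beta)$ by (5.1). For real $w$ with $|w|<w_0$, we have $\zeta>0$, and (5.1) and (2.1) give

$$g(w)+\gamma\log(|w|+\beta)=\zeta-\gamma E\operatorname{artanh}(\zeta/W)<\zeta-\gamma\zeta E[W^{-1}]=0 .$$

Taking $w=\xi\pm\beta$, we have $|\xi|\le|w|+\beta$. Hence $\gamma\log|\xi|+g(w)\le0$, and equality requires both $|w|\ge w_0$ and $|\xi|=|w|+\beta$. This proves (i).

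For (ii), assume $\xi>0$. The term of $\Psi$ containing $g(z+\beta)$ is negative near $\xi$ if $\beta>0$, and it coincides with the other term if $\beta=0$. So we need only consider $\gamma\log|z|+g(z-\beta)$. By (2.1),

$$\frac d{dw}\bigl[\zeta-\gamma E\log(\zeta+W)\bigr]=-\gamma w\,E\frac1{W(W+\zeta)},$$

which is continuous on the closed upper half-plane. At a real point $w\ge w_0$, approached from above, $\zeta=-i\sqrt{w^2-w_0^2}$. Taking imaginary parts shows that the upward derivative of $g$ there is $h(w)$.

The upward derivative of $\log|z|$ vanishes at $\xi$. So $\gamma\log|z|+g(z-\beta)$ is nonpositive on the real axis and has vertical derivative less than $\ell$ in an upper half-neighborhood of $\xi$. Integration and conjugation symmetry give (ii). $\square$

We now transfer $S$ to $[-1,1]$ by $x=2u-1$, and put $\nu=\pi n/2$. Up to a unimodular constant, $e_\xi$ becomes $e^{i\nu\xi x}$. Let $\mathcal M_n$ be the set of complex measures on $[-1,1]$ that annihilate $S$ and have total variation at most one. For $\mu\in\mathcal M_n$, put

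$$\hat\mu(z)=\int e^{i\nu zx}\,d\mu(x),\qquad\text{so that}\qquad|\hat\mu(z)|\le e^{\nu|\operatorname{Im}z|}.\tag{5.2}$$

The following improvement of this trivial bound is the key step.

**Lemma 5.** *For every compact $\Gamma\subset\mathbb C$,*

$$\limsup_{n\to\infty}\ \sup_{\mu\in\mathcal M_n}\ \max_\Gamma|\hat\mu|^{1/\nu}\le\max_\Gamma e^{\Psi}.$$

*Proof.* We may assume $d\ge1$. Put $b=m/n$, so that $b\to\beta$ and $(d+1)/\nu\to\gamma$. Since $\mu$ annihilates the polynomials of degree at most $d$, the function $F(z)=\hat\mu(z)/z^{d+1}$ is entire. It satisfies $|F(z)|\le C_n(1+|z|)^{-2}e^{\nu|\operatorname{Im}z|}$.

The measure $\mu$ also annihilates the spline $\mathcal E_\theta(mu)$ with $\theta=\pi\xi/b$. By (3.1), this means that

$$\sum_{k\in\mathbb Z}(-1)^{mk}F(\xi+2bk)=0\tag{5.3}$$

for real $\xi\notin2b\mathbb Z$, and hence for all real $\xi$ by continuity. Define

$$G(w)=\sum_{k\ge0}(-1)^{mk}F\bigl(w+(2k+1)b\bigr).$$

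Then $G$ is entire, $|G(w)|\le C_n'e^{\nu|\operatorname{Im}w|}$, and

$$\hat\mu(z)=z^{d+1}\bigl[G(z-b)-(-1)^mG(z+b)\bigr].\tag{5.4}$$

For $w\ge0$ we estimate the series for $G$ directly. For $w\le0$ we first use (5.3) to replace it by minus the sum over $k<0$. Since $2bd=2md/(m+d)\ge1$, both cases give

$$|G(w)|\le\sum_{k\ge0}(|w|+b+2bk)^{-d-1}\le\frac{2+|w|}{(|w|+b)^{d+1}},\qquad w\in\mathbb R.\tag{5.5}$$

Let $g_n$ be defined like $g$, with the same $w_0$, but with $(d+1)/\nu$ in place of $\gamma$ and $(w_0^2+b^2T^2)^{1/2}$ in place of $W$. Then $g_n\to g$ locally uniformly on $\mathbb C$. By (5.1), $\nu g_n(w)=-(d+1)\log(|w|+b)$ on $\partial\Omega$.

The function

$$v=\log|G|-\nu g_n-\log|1+\zeta|$$

is subharmonic in $\Omega$. By (5.5), it is bounded above on $\partial\Omega$ by a constant $C$ that does not depend on $n$ or $\mu$. Since $\operatorname{Re}\zeta\ge|\operatorname{Im}w|$, it grows at most logarithmically at infinity. Apply the maximum principle to $v-\delta\operatorname{Re}\sqrt\zeta$, which tends to $-\infty$ at infinity, and let $\delta\downarrow0$. This gives $v\le C$, so

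$$|G(w)|\le C'(1+|w|)e^{\nu g_n(w)},\qquad w\in\mathbb C.$$

Insert this bound in (5.4), take $\nu$-th roots, and let $n\to\infty$. $\square$

*Proof of Theorem 3.* Let $\mathcal R$ be the set of $(x,\xi)\in\mathbb R^2$ with $|\xi|<\lambda_\alpha((1+x)/2)$. Thus $(x,\xi)\in\mathcal R$ if either $|\xi|<\beta+w_0$, or $|\xi|\ge\beta+w_0$ and $h(|\xi|-\beta)<|x|$. Put

$$\psi_{x,\xi}(t)=\exp\bigl(i\nu\xi t-\nu(t-x)^2/2\bigr).$$

We claim that $\int\psi_{x,\xi}\,d\mu$ is exponentially small in $n$, uniformly for $\mu\in\mathcal M_n$ and for $(x,\xi)$ in a compact subset of $\mathcal R$. It suffices to work near a point $(x_0,\xi_0)\in\mathcal R$. Writing the Gaussian as a Fourier integral along the line $\mathbb R+iy$, we have for every real $y$

$$\Bigl|\int\psi_{x,\xi}\,d\mu\Bigr|\le\sqrt{\frac\nu{2\pi}}\int_{\mathbb R}|\hat\mu(\xi+s+iy)|\,e^{\nu(xy+y^2/2-s^2/2)}\,ds.\tag{5.6}$$

Case I: $|\xi_0|<\beta+w_0$. Take $y=0$, and choose $\sigma>0$ with $|\xi_0|+2\sigma<\beta+w_0$. Let $|\xi-\xi_0|\le\sigma$. The part $|s|\le\sigma$ of (5.6) is exponentially small by Lemmas 4(i) and 5. The rest is exponentially small by (5.2).

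Case II: $|\xi_0|\ge\beta+w_0$. Choose $h(|\xi_0|-\beta)<\ell<\ell'<|x_0|$. Then choose $\sigma\in(0,1)$ so that the bound of Lemma 4(ii) holds for $|z-\xi_0|\le3\sigma$. Take $y=-\delta\operatorname{sgn}x_0$, where $0<\delta<\min\{\ell'-\ell,\sigma^2/4\}$.

Let $|\xi-\xi_0|\le\sigma$ and $x\operatorname{sgn}x_0>\ell'$. For $|s|\le\sigma$, Lemma 5 bounds the integrand by

$$\exp\bigl(\nu[-(\ell'-\ell)\delta+\delta^2/2+o(1)]\bigr),$$

which is exponentially small. For $|s|>\sigma$, (5.2) bounds it by $\exp(\nu[\delta+\delta^2/2-s^2/2])\le e^{-\nu s^2/8}$. The claim follows.

Now regard $A$ as a function of $x$, and multiply it by a fixed smooth cutoff equal to one on $[-1,1]$. Since $\lambda_\alpha=\infty$ outside $(0,1)$, the set $\operatorname{supp}A\times[-\omega,\omega]$ then lies in a fixed compact subset of $\mathcal R$. Put

$$A_\nu=\sum_{j=0}^3\frac{(-1)^jA^{(2j)}}{j!\,(2\nu)^j}.$$

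For $\tau\ge0$ we have $|1-e^{-\tau}\sum_{j\le3}\tau^j/j!|\le\tau^4/24$. Applying this on the Fourier side, and using the $C^{10}$ bound on $A$, we obtain

$$A(t)e^{i\nu\xi t}=\sqrt{\frac\nu{2\pi}}\int A_\nu(x)\psi_{x,\xi}(t)\,dx+O(\nu^{-4})$$

uniformly in $t$. The support of $A_\nu$ lies in that of $A$, so the claim gives

$$\sup_{\mu\in\mathcal M_n}\Bigl|\int A(t)e^{i\nu\xi t}\,d\mu(t)\Bigr|=O(n^{-4}).$$

By the Hahn–Banach theorem, the left side is the uniform distance from $Ae^{i\nu\xi t}$ to $S$. $\square$

**Remark 2.** Step 1 in Section 4 also gives $\lambda_\alpha$ a direct statistical meaning. By (4.2),

$$\int_0^1\chi_j^2\,\frac1n\sum_ks_k^2=\omega_j\|\chi_j\|^2+\frac12\int_{|\xi|>\omega_j}H_j+o(1).$$

Multiply by $\psi(u_j)$ for a continuous $\psi$, sum over $j$, and use (4.3). Letting $\varepsilon\to0$ shows that $n^{-1}\sum_ks_k(u)^2\,du$ converges weakly to $\lambda_\alpha(u)\,du$. Thus $\lambda_\alpha$ is the limiting normalized leverage of least squares spline regression under the uniform design. It passes from the uniform law at $\alpha=0$ to the arcsine law at $\alpha=1$.
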